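# Length Bounds and Generic Convergence for Nonconvex Affine Scaling with Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a linear program with a finite optimal value, the affine scaling iterates trace a path of finite length, whatever positive weights are used. We study this property for twice continuously differentiable objectives that need not be convex. The steps are scaled gradient steps under a curvature restriction or, for convex or quadratic objectives, exact minimizations over the scaling ellipsoid. Near an interior point, path length is bounded by a multiple of the square root of the objective decrease, uniformly over all weights, if and only if a Morse–Bott condition holds along finitely many subspaces determined by the constraint matrix. The condition is also sufficient at boundary points, degenerate or not, and almost every quadratic satisfies it. We also prove that, for almost every polynomial perturbation of a suitable degree of any objective, bounded iterates converge for every choice of weights.

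## 1. Introduction

Dikin's affine scaling method [7] solves linear programs under a nondegeneracy assumption (see Vanderbei and Lagarias [18]), and without that assumption if the steps are suitably shortened (Tsuchiya and Muramatsu [17]). Birge and Rosa [3] separated convergence of the iterates from optimality of their limit. Like Tseng and Luo [16], they obtained convergence by bounding each step by a multiple of the objective improvement. Their constant does not depend on the scaling weights, and they remarked that the weights need not equal the slacks. Their argument thus proves convergence for all positive weights. We ask which nonlinear objectives have such a property.

The nonlinear results known to us restrict the weights. Ye [19] and Bonnans and Bouhtou [5] treated nonconvex quadratic programs with slack weights. With the same weights, Monteiro and Wang [11] proved convergence of the iterates for a class of convex or concave objectives. Tseng [15] did so for quadratics on a box under a rank condition. Bomze et al. [4] used the Hessian of a fixed barrier as the metric. Arguments based on the Łojasiewicz inequality (Absil, Mahony and Andrews [1], Attouch, Bolte and Svaiter [2]) need an angle or relative error condition, which fails when the metric becomes ill conditioned. Chen, Fan and So [6] recently extended those arguments to Bregman methods, covering subanalytic objectives for a fixed kernel with closed domain. With arbitrary weights there is no angle condition and no fixed metric.

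We prove two main results for $C^2$ objectives, under the step rules of Section 2.

* **Theorem 1** concerns the bound $\text{length}\le C\sqrt{\text{objective decrease}}$, with $C$ independent of the weights. It holds locally under a condition that we call cleanness, and at interior points it holds only then. The condition allows indefinite Hessians and curved manifolds of minimizers.
* **Theorem 2** shows that, for almost every objective, bounded iterates converge for every choice of weights.

Neither theorem assumes nondegenerate constraints. We use nondegeneracy, and lower bounds on some weights and on the step sizes, only to show that the limit is a Karush–Kuhn–Tucker (KKT) point. Examples show that convergence can fail for an exceptional quadratic, and that Theorem 2 cannot be strengthened to finite length. The length bound and the convergence theorem also cover mirror descent with separable kernels, and gradient descent with arbitrary, suitably bounded, coordinatewise step sizes.

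Several earlier ideas are related to ours. For a fixed metric, Feehan [8] and Rebjock and Boumal [13] connected the Morse–Bott property with the Łojasiewicz exponent $1/2$. For projections onto finitely many subspaces in arbitrary order, Kirchheim, Kopecká and Müller [10] studied square root bounds on displacement, and Güntürk and Thao [9] proved finite length. These are convex quadratic relatives of our Lemmas 4 and 5. The cycling in our first example is of the kind Powell [12] found for coordinate descent.

## 2. Nonlinear Problems and Affine Scaling

The problem is

$$\min f(x)\quad\text{subject to}\quad Ax\le b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rows $a_i^T$. Write $P$ for the feasible region. Our standing assumptions are:

(A1) $P^\circ=\{x\mid Ax<b\}$ is nonempty;

(A2) $A$ has rank $n$;

(A3) $f$ is twice continuously differentiable on $\mathbb R^n$.

Fix $\gamma\in(0,1/2]$ and a starting point $x^0\in P^\circ$.

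**Affine Scaling Algorithm**

**Step 1. Weights.** Stop if $x^k\notin P^\circ$ or $\nabla f(x^k)=0$. Otherwise choose any $w^k$ with $0<w^k\le b-Ax^k$. Put $W^k=\operatorname{diag}(w^k)$ and

$$M_k=A^T(W^k)^{-2}A,\qquad \mathcal E_k=\{x^k+v\mid v^TM_kv\le1\}\subset P.$$

**Step 2. Step.** Choose $v^k$ by one of two rules.

*Rule G.* Take $v^k=-\sigma_kM_k^{-1}\nabla f(x^k)$, with any $\sigma_k>0$ such that $x^k+v^k\in\mathcal E_k$ and

$$\sigma_k\nabla^2f(y)\preceq2(1-\gamma)M_k\quad\text{for all }y\in\mathcal E_k. \tag{2}$$

*Rule E* (for convex or quadratic $f$ only). Let $x^k+v^k$ minimize $f$ over $\mathcal E_k$.

**Step 3. Update.** Set $x^{k+1}=x^k+v^k$ and return to Step 1.

For linear or concave $f$, condition (2) is vacuous, so the full step of [3] is included. For quadratic $f$, Rule E is the method of [19] with arbitrary weights.

A *run* is a finite or infinite sequence of consecutive iterates at none of which the algorithm stops. Every step of a run satisfies

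$$-\nabla f(\xi^k)=\mu_kM_kv^k,\qquad\mu_k>0. \tag{3}$$

Under Rule G, $\xi^k=x^k$ and $\mu_k=1/\sigma_k$. Under Rule E, $\xi^k=x^{k+1}$ and $(v^k)^TM_kv^k=1$.

We next describe the condition on $f$. A *circuit* is a unit vector $g$ such that the rows of $A$ orthogonal to $g$ have rank $n-1$. The circuits form a finite set $\mathcal G$. A *circuit subspace* is the span of a subset of $\mathcal G$. For a box, these are the coordinate subspaces. For any subspace $L$, let

$$\Sigma_L=\{x\mid\nabla f(x)\perp L\}.$$

**Definition.** The function $f$ is *clean* at $\bar x$ if the following holds for every circuit subspace $L$ with $\bar x\in\Sigma_L$. Near $\bar x$, the set $\Sigma_L$ is a $C^1$ submanifold of $\mathbb R^n$ whose codimension equals the rank of the quadratic form $\nabla^2f(\bar x)$ on $L$.

There is a useful reformulation. Let the columns of $B$ be circuits that form a basis of $L$, and put

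$$r(x)=B^T\nabla f(x),\quad H(x)=B^T\nabla^2f(x)B,\quad \bar H=H(\bar x),\quad \mathcal N=\{x\mid r(x)\in\ker\bar H\}. \tag{4}$$

The component of $r$ in the range of $\bar H$ has a surjective derivative at $\bar x$, since $Dr(\bar x)B=\bar H$. So, near $\bar x$, $\mathcal N$ is a $C^1$ manifold of codimension $\operatorname{rank}\bar H$ that contains $\Sigma_L$. The requirement on $L$ therefore says that $\Sigma_L=\mathcal N$ near $\bar x$.

**Proposition 1.** *The function $f$ is clean at $\bar x$ in each of these cases:*

*(i) $\nabla^2f(\bar x)$ is nonsingular on every circuit subspace orthogonal to $\nabla f(\bar x)$;*

*(ii) $f(x)=\varphi(Ex)+c^Tx$, where $\varphi$ is $C^2$ and $\nabla^2\varphi(E\bar x)$ is positive or negative definite;*

*(iii) $f=\|F\|^2$, where $F$ is a $C^2$ map, $F(\bar x)=0$, and the rank of $DF(x)$ on each circuit subspace is constant near $\bar x$.*

*The quadratic $\frac12x^TQx+c^Tx$ is clean everywhere, for every $c$, if and only if every circuit subspace $L$ satisfies*

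$$v\in L,\ Qv\perp L\ \Longrightarrow\ Qv=0. \tag{5}$$

**Proof:** Let $\bar x\in\Sigma_L$. It suffices to find a subspace $L_1\subset L$ on which $\nabla^2f(\bar x)$ is nonsingular, with $\Sigma_L=\Sigma_{L_1}$ near $\bar x$. Then $\Sigma_L$ is a manifold of codimension $\dim L_1\le\operatorname{rank}\bar H$, and $\Sigma_L\subset\mathcal N$ forces equality.

In (i), take $L_1=L$. In (ii), take a complement in $L$ of $L\cap\ker E$, along which the derivative of $f$ vanishes identically. In (iii), take a complement in $L$ of $L\cap\ker DF(\bar x)$, so that $DF(x)L_1=DF(x)L$ near $\bar x$.

For a quadratic, a nonempty $\Sigma_L$ is affine, of codimension $\dim L-\dim(L\cap\ker Q)$. This equals the rank of the form on $L$ exactly when (5) holds. When $c=0$, every $\Sigma_L$ is nonempty. ■

Condition (5) holds for all semidefinite $Q$. It also holds for all symmetric $Q$ outside the finitely many hypersurfaces $\det(B^TQB)=0$. Tseng's rank condition for boxes [15] is of the same kind, but is imposed on fewer submatrices.

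## 3. Proof of the Length Bound

**Theorem 1.** *Assume (A1)–(A3), and use either rule.*

*(a) If $f$ is clean at every point of a compact set $X$, then there are a neighborhood of $X$ and a constant $C$ such that every run $x^k,\dots,x^l$ in this neighborhood satisfies*

$$\sum_{j=k}^{l-1}\|x^{j+1}-x^j\|\le C\sqrt{f(x^k)-f(x^l)}. \tag{6}$$

*The neighborhood and $C$ depend only on $A$, $f$, $X$ and $\gamma$. In particular, a bounded infinite run has finite length if $f$ is clean at all its accumulation points.*

*(b) If $f$ is not clean at $\bar x\in P^\circ$, then for every $C$, every neighborhood of $\bar x$ contains a run that violates (6).*

The proof splits each step into circuits. Motion along circuits with large slope is bounded by the decrease of $f$. The remaining motion is bounded by induction on the number of circuits, with the former treated as a disturbance. We therefore need a class of steps that is closed under deleting circuits.

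A *move* consists of an anchor $\xi\in\mathbb R^n$, a sign $\tau=\pm1$, and coefficients $\alpha\in\mathbb R_+^{\mathcal G}$. Its size is $|\alpha|=\sum_g\alpha_g$. For $0\le\beta\le\alpha$, define

$$u(\beta)=\sum_g\beta_gg,\qquad p(\beta)=-\nabla f(\xi)^Tu(\beta),\qquad\delta(\beta)=\tau\,[f(\xi)-f(\xi+\tau u(\beta))].$$

If $\tau=1$, the move goes from $\xi$ to $\xi+u(\alpha)$. If $\tau=-1$, it goes from $\xi-u(\alpha)$ to $\xi$. In both cases $f$ falls by $\delta(\alpha)$. The move is *admissible* if, for all $0\le\beta\le\alpha$ and $0\le t\le1$:

(S1) $\nabla f(\xi)^Tg<0$ whenever $\alpha_g>0$;

(S2) $\delta(\beta)\ge\gamma\,p(\beta)$;

(S3) $\delta(\beta)\ge\gamma\,\delta(t\beta)$.

Reducing the coefficients preserves admissibility. Moreover,

$$\sum_g\alpha_g|\nabla f(\xi)^Tg|=p(\alpha)\le\delta(\alpha)/\gamma. \tag{7}$$

**Lemma 1.** *Every step $v$ of a run is an admissible move with $|\alpha|\le K_A\|v\|$, where $K_A$ depends only on $A$.*

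**Proof:** Consider the cone of vectors $u$ such that each $a_i^Tu$ is zero or has the sign of $a_i^Tv$. It is pointed by (A2), and its extreme rays are spanned by circuits. Hence $v=u(\alpha)$, using only circuits of this cone. This is the conformal decomposition of Rockafellar [14]. The size bound follows from $\sum_g\alpha_g\|Ag\|_1=\|Av\|_1$.

Drop the index $k$ and take the anchor from (3), with $\tau=1$ for Rule G and $\tau=-1$ for Rule E. Let $u=u(\beta)$ with $0\le\beta\le\alpha$. Each $a_i^Tu$ lies between $0$ and $a_i^Tv$, so

$$p:=p(\beta)=\mu\,u^TMv\ge\mu\,u^TMu.$$

This gives (S1). Let $\phi(t)=\delta(t\beta)$, so that $\phi(0)=0$ and $\phi'(0)=p$. We claim that $\phi''\ge-2(1-\gamma)p$ on $[0,1]$.

Under Rule G this follows from (2), because $\xi+tu\in\mathcal E$. Under Rule E with convex $f$, we have $\phi''\ge0$. Under Rule E with constant Hessian $Q$, the point $\xi-2u$ lies in $\mathcal E$. Hence $0\le f(\xi-2u)-f(\xi)=2p+2u^TQu$, and $\phi''=u^TQu\ge-p$.

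The claim gives $\phi(1)\ge\gamma p$. It also gives $\phi(t)\le t\phi(1)+(1-\gamma)t(1-t)p\le\phi(1)/\gamma$. ■

In Lemmas 2–5, $f$ is clean at a fixed point $\bar x$. The letter $K$ denotes constants that depend only on $A,f,\gamma,\bar x$ and may change between occurrences. Put

$$\mathcal G_0=\{g\in\mathcal G\mid\nabla f(\bar x)^Tg=0\},\qquad q_T(x)=\max_{g\in T}|\nabla f(x)^Tg|,\qquad q_\emptyset=0.$$

**Lemma 2.** *Let $T\subset\mathcal G_0$ and $L=\operatorname{span}T$. On some ball $U$ about $\bar x$ there is a $C^1$ function $\Phi$ such that $f-\Phi$ is constant on each set $U\cap(x+L)$, and for $x,y\in U$,*

$$|\Phi(x)|\le Kq_T(x)^2,\qquad\|\nabla\Phi(x)\|\le Kq_T(x), \tag{8}$$

$$\|\nabla f(x)-\nabla f(y)\|\le K\,[\,q_T(x)+q_T(y)+\operatorname{dist}(x-y,L)\,]. \tag{9}$$

*If $h\in L$ and $\nabla^2f(\bar x)h\perp L$, then*

$$\nabla f(x)^Th=o(q_T(x))\quad\text{as }x\to\bar x. \tag{10}$$

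**Proof:** For empty $T$, take $\Phi=0$. Otherwise use (4) with a basis drawn from $T$. The implicit function theorem gives a $C^1$ map $t(x)\in\operatorname{range}\bar H$, with $t(\bar x)=0$, such that $\hat x=x+Bt(x)\in\mathcal N$. By cleanness, $r(\hat x)=0$. Thus

$$r(x)=r(x)-r(\hat x)=-(\bar H+o(1))\,t(x).$$

It follows that $\|\hat x-x\|\le Kq_T(x)$. Taking the inner product with a vector of $\ker\bar H$ gives (10).

Let $f_L(x)=f(\hat x)$ and $\Phi=f-f_L$. Since $B^T\nabla f(\hat x)=0$, the chain rule gives $\nabla f_L(x)=\nabla f(\hat x)\perp L$. So $f_L$ is constant along $L$ in a small ball. Expanding $f$ and $\nabla f$ about $\hat x$ gives (8).

Finally, $\nabla f_L$ is $C^1$ and is also constant along $L$. Therefore $\|\nabla f_L(x)-\nabla f_L(y)\|\le K\operatorname{dist}(x-y,L)$. With (8), this proves (9). ■

**Lemma 3.** *There is $R>0$ such that every admissible move anchored within $R$ of $\bar x$ satisfies $\min\{|\alpha|,R\}^2\le K\delta(\alpha)$.*

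**Proof:** By (S3), it suffices to treat $|\alpha|\le R$. If the claim fails, there are admissible moves with $\xi_j\to\bar x$, $0<\nu_j=|\alpha_j|\to0$ and $\delta(\alpha_j)=o(\nu_j^2)$. Passing to a subsequence, assume that $\tau$ is fixed and $\alpha_j/\nu_j\to\bar\alpha$. Let $T$ be the support of $\bar\alpha$. By (7), $p(\alpha_j)=o(\nu_j^2)$ and $T\subset\mathcal G_0$.

Write $\bar Q=\nabla^2f(\bar x)$. For $0\le\beta\le\alpha_j$ we have $0\le p(\beta)\le p(\alpha_j)$, so Taylor's formula gives

$$0\le\delta(\beta)=-\tfrac\tau2\,u(\beta)^T\bar Qu(\beta)+o(\nu_j^2).$$

After rescaling, we obtain $\tau u(\beta)^T\bar Qu(\beta)\le0$ for $0\le\beta\le\bar\alpha$. Equality holds at $\bar\alpha$, and hence at $\bar\alpha/2$. The latter point is an interior maximizer in the coordinates $T$. Therefore $h=u(\bar\alpha)$ satisfies $g^T\bar Qh=0$ for all $g\in T$, and (10) applies. But for large $j$, (S1) gives

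$$-\nabla f(\xi_j)^Th\ge\big(\min_{g\in T}\bar\alpha_g\big)\,q_T(\xi_j)>0,$$

a contradiction. ■

Decrease $R$ so that Lemma 2 holds on the open ball $U$ of radius $R$ for every $T\subset\mathcal G_0$. Require also that $|\nabla f^Tg|$ be bounded away from zero on $U$ for $g\notin\mathcal G_0$.

A *chain* is a sequence $z_0,\dots,z_N$ in $U$ in which each link is designated as an admissible move or as an arbitrary *jump*. Each move must have $|\alpha|\le R$, and all its points $\xi+\tau u(\beta)$ must lie in $U$. We write

* $\ell$ for the total size of the moves;
* $\Delta$ for the total decrease of $f$ over the moves;
* $J$ for the total length of the jumps.

The chain is *supported in $T$* if its moves use only circuits of $T$. To *restrict* a chain to $T$, set the other coefficients to zero, keep the anchors, and close the gaps by jumps. The result is again a chain. If the deleted coefficients sum to $a$, then $J$ grows by at most $a$, and each new point is within $a$ of an old one.

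**Lemma 4.** *Every chain supported in $\mathcal G_0$ satisfies*

$$\|\nabla f(z_N)-\nabla f(z_0)\|\le K(J+\sqrt\Delta).$$

**Proof:** Put $\eta=J+\sqrt\Delta$ and $d_i=\nabla f(z_i)$. Let $K_0\ge1$ serve in (9) for every $T$, and define

$$\rho_0=\|d_N-d_0\|/5,\qquad\rho_j=\rho_0/(12K_0)^j.$$

By Lemma 3, there is a constant $K_1\ge2K_0(1+1/\gamma)$ such that no link changes the gradient by more than $K_1\eta$. It suffices to exclude the case in which $\rho_0>0$ and $\rho_j\ge K_1\eta$ for all $j\le|\mathcal G_0|$.

In that case we construct, for each $j\le|\mathcal G_0|+1$, an index $i$ and a set $S\subset\mathcal G_0$ of $j$ circuits with

$$\|d_i-d_0\|\le2(\rho_0+\dots+\rho_{j-1}),\qquad|d_i^Tg|\ge3\rho_j\quad(g\in S).$$

This is impossible for $j=|\mathcal G_0|+1$. For $j=0$, take $i=0$.

Suppose $i$ and $S$ have been found for $j$. Then $\|d_N-d_i\|\ge\rho_0$, so there is a first $i'>i$ with $\|d_{i'}-d_i\|\ge\rho_j$. From $i$ through $i'$ the gradient stays within $2\rho_j$ of $d_i$. Each $g\in S$ thus has $|\nabla f^Tg|\ge\rho_j$ at all these points. By (7), the coefficients of $S$ on this stretch sum to at most $\Delta/(\gamma\rho_j)\le\eta/\gamma$.

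With $T=\mathcal G_0\setminus S$, the vector $z_{i'}-z_i$ is therefore within $(1+1/\gamma)\eta$ of $\operatorname{span}T$. Now (9) gives

$$\rho_j\le K_0\,[q_T(z_i)+q_T(z_{i'})]+\rho_j/2.$$

At one of these two points, some $g\in T$ has $|\nabla f^Tg|\ge\rho_j/(4K_0)=3\rho_{j+1}$. That point and $S\cup\{g\}$ serve for $j+1$. ■

**Lemma 5.** *Let $T\subset\mathcal G_0$. Every chain supported in $T$ satisfies $\ell\le K(\bar q+J)$, where $\bar q=\max_iq_T(z_i)$.*

**Proof:** We use induction on $|T|$, the empty case being trivial. Take $\Phi$ from Lemma 2. Over a move, $\Phi$ falls by exactly as much as $f$. Over a jump of length $a$, it changes by at most $K\bar qa$. This follows from the gradient bound in (8) if $a\le\bar q$, since $q_T$ is Lipschitz, and from the bound on $|\Phi|$ otherwise. So any chain supported in $T$, from $z$ to $z'$, satisfies

$$\Delta\le\Phi(z)-\Phi(z')+K\bar qJ,\qquad\text{and hence}\qquad\Delta\le K\bar q(\bar q+J). \tag{11}$$

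Divide the chain into consecutive blocks. A block starting at $z$, with $s=q_T(z)$, ends at the first later point $z'$ with

$$\|\nabla f(z')-\nabla f(z)\|\ge s/2.$$

Call such a block *complete*. The last block may be incomplete. In (12), (13) and their proofs, $\ell,\Delta,J,\bar q$ refer to a single block.

First we show that every block satisfies

$$\ell\le K(\bar q+J). \tag{12}$$

If its last link is a move, Lemma 3 and (11) bound that move as required. Remove the last link. If any links remain, then $s>0$ and $q_T\le3s/2$ at all remaining points. A circuit $g$ attaining $q_T(z)$ has $|\nabla f^Tg|\ge s/2$ at these points. By (7) and (11), applied to the remaining links, the coefficients of $g$ sum to at most $K(s+J)$.

Restrict the remaining links to $T\setminus\{g\}$. The new chain has total jump length at most $K(s+J)$, and $q_{T\setminus\{g\}}\le K(s+J)$ at its points. The induction hypothesis gives (12).

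Next put $V=\operatorname{sgn}(\Phi)\sqrt{|\Phi|}$, so that $|V|\le Kq_T$. We show that, for a fixed $\kappa>0$, every complete block satisfies

$$\kappa\bar q\le V(z)-V(z')+KJ. \tag{13}$$

This is clear if $\bar q=0$, so assume $\bar q>0$. The definition of a complete block and Lemma 4 give

$$\bar q\le3\|\nabla f(z')-\nabla f(z)\|\le K(J+\sqrt\Delta).$$

Suppose $J\le\kappa_1\bar q$, where $\kappa_1$ is a sufficiently small constant. Then $\Delta\ge\bar q^2/K$, and (11) gives $\Phi(z)-\Phi(z')\ge\bar q^2/K$. Since $|\Phi|\le K\bar q^2$ at both ends, we get $V(z)-V(z')\ge\kappa\bar q$ for some fixed $\kappa>0$. If instead $J>\kappa_1\bar q$, then both $\bar q$ and $|V(z)-V(z')|$ are at most $KJ$. Thus (13) holds in both cases.

Sum (13) over the complete blocks. The values of $V$ telescope, and the two that remain are at most $K\max_iq_T(z_i)$ in absolute value. Summing (12) over all blocks now proves the lemma. ■

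The last lemma is needed for the converse and does not assume cleanness. Call a finite polygon in $P^\circ$ *descending* if each edge points along a circuit $g$ with $\nabla f^Tg<0$ on the whole closed edge.

**Lemma 6.** *Given a descending polygon and $\eta>0$, either rule has a run that starts at the first vertex, stays within $\eta$ of the polygon, passes within $\eta$ of the vertices in order, and ends within $\eta$ of the last.*

**Proof:** Near an edge with direction $g$, the slacks and $-\nabla f^Tg$ are bounded below by a positive constant. Divide the edge into pieces of small length $t$. At a point $x$ near the edge, choose $w_i=\epsilon$ if $a_i^Tg=0$, and $w_i=t\|Ag\|$ otherwise. These weights are allowed when $t$ and $\epsilon$ are small.

As $\epsilon\to0$, we have $M^{-1}\to t^2gg^T$, and the ellipsoid shrinks to the segment $[x-tg,x+tg]$. So the step of Rule E tends to $tg$. The same holds for the full step of Rule G, which has $\sigma=(\nabla f^TM^{-1}\nabla f)^{-1/2}$. This step satisfies (2) for small $t$ and then small $\epsilon$, because $\sigma=O(1/t)$ and $M\succeq A^TA/(t\|Ag\|)^2$. There are finitely many pieces, so the total error can be made arbitrarily small. ■

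**Proof of Theorem 1.** (a) Fix $\bar x\in X$. We first show that a chain without jumps satisfies

$$\ell\le K\sqrt\Delta. \tag{14}$$

By Lemma 3 we may assume $\Delta>0$. Also, $\Delta$ is bounded by the oscillation of $f$ on $U$. By (7), the coefficients outside $\mathcal G_0$ sum to at most $K\Delta$. Restrict the chain to $\mathcal G_0$. The jumps total at most $K\Delta$. Since $f$ is Lipschitz on $U$, the new moves decrease $f$ by at most $K\Delta$ in all.

Apply Lemma 4 to the initial segments of this chain. All its gradients lie within $\rho=K\sqrt\Delta$ of $\nabla f(z_0)$. Let

$$T=\{g\in\mathcal G_0\mid|\nabla f(z_0)^Tg|\le2\rho\}.$$

Every other circuit of $\mathcal G_0$ has slope at least $\rho$ in absolute value at all points of the chain. By (7), the coefficients of those circuits sum to at most $K\sqrt\Delta$. After restriction to $T$, both $J$ and $\bar q$ are at most $K\sqrt\Delta$. Lemma 5 now gives (14).

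Cover $X$ by finitely many open balls, each with center $\bar x\in X$ and one quarter of the corresponding radius $R$. Their union is the required neighborhood. Take a run in it with total decrease $\Delta\le\Delta_0$, where $\Delta_0>0$ is a small constant. By Lemmas 1 and 3, every move has size less than the smallest of the numbers $R/4$.

The run starts in one of the small balls. As long as it forms a chain in the corresponding ball $U$, (14) bounds its length by $K\sqrt{\Delta_0}\le R/4$. The next move then also lies in $U$. By induction, the whole run is a chain, and (6) follows.

If $\Delta>\Delta_0$, divide the run into at most $1+\Delta/\Delta_0$ pieces. Each consists of a run with decrease at most $\Delta_0$, followed by at most one step. The neighborhood is bounded, so the total length is bounded by a constant. This again gives (6).

For the last assertion of (a), let $X$ be the set of accumulation points.

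(b) Let $L$ violate the definition, and use (4). There are points $z_j\in\mathcal N\setminus\Sigma_L$ tending to $\bar x$. Thus $r_j=r(z_j)$ is a nonzero vector of $\ker\bar H$. Fix $\theta>0$ and solve

$$\dot y=-Br(y),\qquad y(0)=z_j,\qquad0\le t\le\theta.$$

Since $\bar x$ is an equilibrium, these solutions tend uniformly to $\bar x$. Along them $\dot r=-H(y)r$. As $H(y)\to\bar H$ and $\bar Hr_j=0$, Gronwall's inequality gives $r(y(t))=r_j+o(\|r_j\|)$, uniformly in $t$. Hence

$$y(\theta)-z_j=-\theta Br_j+o(\|r_j\|),\qquad f(z_j)-f(y(\theta))=(\theta+o(1))\|r_j\|^2.$$

For large $j$, the displacement divided by the square root of the decrease is at least $\frac12\sigma_{\min}(B)\sqrt\theta$. Choose $\theta$ so that this exceeds $C$, and then fix a large $j$.

Apply the maps $y\mapsto y-h\,gg^T\nabla f(y)$ cyclically over the columns $g$ of $B$, for $\theta/h$ cycles. As $h\to0$ with $\theta/h$ an integer, the resulting Euler polygons converge to the solution. For small $h$, the slope $\nabla f^Tg$ keeps its sign on each nontrivial edge, so the polygons are descending. Lemma 6 gives a run that violates (6). ■

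Part (b) concerns the bound (6). Finite length alone does not require cleanness, as $f(x)=x^4$ on an interval shows under Rule E.

## 4. Proof of Generic Convergence

Convergence needs less than (6). A *plateau* is a connected set with more than one point, on which $f$ is constant, and which lies in $\Sigma_L\cap(y+L)$ for some point $y$ and some circuit subspace $L$.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) If $f$ has no plateau in $P$, then every bounded infinite run converges.*

*(b) For Lebesgue almost every polynomial $\psi$ of degree at most $2n+1$, the function $f+\psi$ has no plateau.*

The exceptional set in (b) does not depend on $b$, the starting point or the weights.

**Lemma 7.** *If $f$ has no plateau in $P$, then $v^k\to0$ along every bounded infinite run.*

**Proof:** Suppose not. By Lemma 1, along a subsequence the moves have a fixed sign $\tau$, anchors tending to some $\bar\xi$, and coefficients tending to some $\bar\alpha$ with $u(\bar\alpha)\ne0$. Their decreases tend to zero. Let $\bar\delta$ be the decrease function of the limiting move.

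By (S2), $\bar\delta(\beta)\ge0$ for $0\le\beta\le\bar\alpha$. By (S3), $\bar\delta(t\bar\alpha)=0$ for $0<t<1$. Each $t\bar\alpha$ is thus an interior minimizer in the coordinates of the support of $\bar\alpha$. If $L$ is the span of that support, the points $\bar\xi+\tau t\,u(\bar\alpha)$ lie in $\Sigma_L$. They form a plateau in $P$. ■

**Proof of Theorem 2.** (a) The objective is constant on the set $\Omega$ of accumulation points. Suppose $\Omega$ has more than one point. Choose $\bar x\in\Omega$ for which $T=\{g\in\mathcal G\mid\nabla f(\bar x)^Tg=0\}$ has the fewest elements, and put $L=\operatorname{span}T$.

Take a closed ball $U$ about $\bar x$ that omits some point of $\Omega$, and on which $|\nabla f^Tg|$ is bounded away from zero for $g\notin T$. The minimality of $T$ gives $\Omega\cap U\subset\Sigma_L$.

Let $x^{k_j}\to\bar x$. Let $Z_j$ consist of the iterates from $x^{k_j}$ up to the last one before the run next leaves $U$. A subsequence of the $Z_j$ has a Hausdorff limit $Z\subset\Omega\cap U$. By Lemma 7, $Z$ is connected and joins $\bar x$ to the boundary of $U$. By (7), the sum of the coefficients outside $T$ along $Z_j$ tends to zero. Hence $Z\subset\bar x+L$, and $Z$ is a plateau. This is a contradiction.

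(b) Fix a circuit subspace $L$ of dimension $d\ge1$, with basis matrix $B$. The tuples $(y_0,\dots,y_n)$ of distinct points with differences in $L$ form a manifold of dimension $n+nd$. A plateau of $f+\psi$ for $L$ supplies such a tuple with

$$B^T\nabla(f+\psi)(y_i)=0\quad(0\le i\le n),\qquad(f+\psi)(y_i)=(f+\psi)(y_0)\quad(1\le i\le n).$$

These are $n+nd+d$ equations of class $C^1$ in the tuple and $\psi$.

Their derivative with respect to $\psi$ is surjective. Indeed, affine multiples of $\prod_{j\ne i}\|x-y_j\|^2$ realize any value and gradient at $y_i$, and have zero value and gradient at the other points. The solutions therefore form a $C^1$ manifold whose dimension is $d$ less than that of the space of polynomials. Its projection to that space has measure zero. There are only finitely many $L$. ■

The limit supplied by either theorem can be identified by the price vector argument of Dikin, as used in [3, 18].

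**Proposition 2.** *Let an infinite run converge to $\bar x$. Suppose that the rows active at $\bar x$ are linearly independent, that $\liminf w_i^k>0$ for every inactive $i$, and, under Rule G, that $\liminf\sigma_k>0$. Then $\bar x$ is a KKT point of (1).*

**Proof:** Put $\pi^k=\mu_k(W^k)^{-2}Av^k$ and $p_k=\mu_k(v^k)^TM_kv^k$. By (3), $A^T\pi^k=-\nabla f(\xi^k)$, and by (7), $p_k\to0$. The multipliers $\mu_k$ are bounded, since $\mu_k=1/\sigma_k$ under Rule G and $\mu_k=p_k$ under Rule E. So $\|W^k\pi^k\|^2=\mu_kp_k\to0$.

The inactive prices thus tend to zero. By independence, $\pi^k$ converges to some $\bar\pi$ with $A^T\bar\pi=-\nabla f(\bar x)$. If $\bar\pi_i<0$ for an active $i$, then eventually $a_i^Tv^k<0$. The $i$th slack would then increase, although it tends to zero. Hence $\bar\pi\ge0$. ■

Two examples show the limits of Theorem 2. Both use the box $|y|\le1$, $0\le u_1,u_2\le1$. In both, $f$ is strictly increasing in $u_1$ and $u_2$, and we write $\theta=u_1-u_2$.

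**Example 1 (no convergence).** Let $f=y\theta+2(u_1+u_2)$. From an interior point with $y<1/2$, lower $u_1$ if necessary so that $\theta<0$, and raise $y$ above $1/2$. Then lower $u_2$ until $\theta>0$, and lower $y$ below $-1/2$. This polygon is descending. Repeated use of Lemma 6 gives, under either rule, a bounded run that does not converge.

**Example 2 (infinite length).** Let $f=y^3/3-y\theta+2(u_1+u_2)$, so that $\partial_yf=y^2-\theta$. There is no plateau in the box, so every infinite run converges.

Start at $y=0$, $u_1=u_2=1/2$. For $j=20,21,\dots$, perform the following round, which begins with $|y|<1/(2j)$ and $|\theta|<1/j^2$:

1. Lower $u_2$ until $\theta=4/j^2$.
2. Raise $y$ to $1/j$.
3. Lower $u_1$ until $\theta=-1/(2(j+1)^2)$.
4. Lower $y$ to $0$.

Each round is a descending polygon. By Lemma 6, Rule G can follow it so closely that the next round can begin, each $u_i$ falls by less than $6/j^2$, and the length is at least $1/(2j)$. Since $\sum_{j\ge20}6/j^2<1/2$, the run stays in the interior. Its length is infinite.

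The construction survives perturbations of $f$ that are small in $C^3$ on the box. After such a perturbation, $\partial_yf$ has a unique minimizer $y_*(u)$ in $y$, with minimum value $-\theta(u)$. The function $y_*$ is $C^1$-small, and $\theta$ is $C^1$-close to $u_1-u_2$. Also, $\partial_yf+\theta$ lies between $\frac12(y-y_*)^2$ and $2(y-y_*)^2$. The same rounds apply with $y-y_*$ in place of $y$, from a nearby starting point with $y=y_*$ and $\theta=0$. So finite length fails for an open set of perturbations $\psi$.

The proofs of Theorems 1(a) and 2(a) used the algorithm only through Lemma 1. They therefore apply to other scaled methods.

**Corollary.** *Theorems 1(a) and 2 also hold for the following iterations.*

*(i) $x^{k+1}=x^k-D_k\nabla f(x^k)$, where $\nabla^2f\preceq\Lambda I$ with $\Lambda>0$, and the $D_k$ are arbitrary diagonal matrices with entries in $[0,2(1-\gamma)/\Lambda]$. Here the circuits are the signed coordinate vectors, and $P=\mathbb R^n$.*

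*(ii) Mirror descent in $P^\circ$, given by $\nabla h(x^{k+1})=\nabla h(x^k)-\sigma_k\nabla f(x^k)$ with $\sigma_k>0$. Here $h(x)=\sum_ih_i(b_i-a_i^Tx)$, each $h_i$ is $C^1$ and strictly convex on $(0,\infty)$, and $(1-\gamma)h-\sigma_kf$ is convex on $P^\circ$.*

**Proof:** Decompose the step $v$ as in Lemma 1, with anchor $x=x^k$ and $\tau=1$, and keep the notation of that proof.

In (i), (S1) is clear and $\Lambda\|u\|^2\le2(1-\gamma)p$. So $\phi''\ge-2(1-\gamma)p$, as before.

In (ii), the strict monotonicity of each $h_i'$ gives (S1). It also gives, for $0\le t\le1$,

$$[\nabla h(x+tu)-\nabla h(x)]^Tu\le[\nabla h(x+v)-\nabla h(x)]^Tu=\sigma_kp.$$

The convexity assumption now yields $\phi'(t)=p-[\nabla f(x+tu)-\nabla f(x)]^Tu\ge\gamma p$. This implies (S2) and (S3). ■
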